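# The Price of Perturbation Suppression: Minimax Laws for Predicting Combinations of Weak Perturbations from Lossy Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for predicting combined perturbations from latent representations typically assume an invertible decoder, yet measurements and learned embeddings lose information. Jiang et al. (2026) hypothesize that such *perturbation suppression* causes prediction to fail. We determine its worst-case cost for combinations of many weak perturbations acting on distinct latent mechanisms. The causal graph, the background and the stochastic decoder are arbitrary. Suppose the combination has an information budget of $K$ nats, the representation retains at least $K-\kappa$, and the response distribution is known for every combination of at most $j$ perturbations. For $1\le j\le K/16$ and $\kappa\ge e^{-K}$, the minimax total-variation error in the weak-perturbation limit is $\min\{1,\kappa K/j^2\}$, up to absolute constants. Single-perturbation data therefore suffice precisely when $\kappa K$ is small. When $j<K$ and $\kappa$ grow proportionally to $K$, we find the exact limiting error. It is governed by the semicircle law and attained without identifying any latent variable. For two perturbations of any finite $\chi^2$ strength, we give a separate sharp bound.

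## 1. Introduction

Combinatorial perturbation screens can measure only a small share of the possible combinations. The rest must be predicted, usually from a learned representation of the cell. One would like to know which property of that representation makes prediction possible.

Two lines of work bear on this question. Causal representation learning proves extrapolation guarantees when the decoder is injective, possibly after a shared noise kernel is removed (Zhang et al., 2023; von Kügelgen et al., 2025; Yi et al., 2026). Benchmark studies find that deep models often fail to beat an additive baseline (Ahlmann-Eltze et al., 2025). App. A discusses both.

**The Cost of Suppression (Sec. 2).** Jiang et al. (2026) propose an explanation for these failures. An invariant background dominates gene expression, and generic representations suppress the perturbation signal. Their evidence is a loss of probing accuracy. Their theorem assumes an invertible decoder, so it does not say how much loss can be tolerated, or what further experiments would compensate.

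**Prediction from Lossy Representations (Sec. 3).** We drop invertibility and measure suppression by the Kullback–Leibler (KL) information that a representation loses. We ask how well any method can then predict a combination from lower-order experiments.

**Contributions.** First, for combinations of weak perturbations of distinct mechanisms, we prove the law

$$
\text{minimax error}\ \asymp\ \min\Big\{1,\ \frac{\text{suppressed information}\times\text{information budget}}{(\text{order of the experiments})^2}\Big\}.
$$

It holds from order one up to a sixteenth of the budget, unless the suppression is exponentially small (Theorem 1). Second, we compute the exact limit when order and suppression are fixed fractions of a large budget (Theorem 2). In that limit, losing 1% of the information makes all experiments of order below 12.7% of the budget useless in the worst case. Third, two elementary results connect these laws to practice: label-free bottlenecks must suppress in a Gaussian model (Sec. 2), and suppression controls the error for double perturbations (Sec. 5).

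## 2. Perturbation Suppression as Lost Information

### 2.1 Measuring Suppression

Let $P_0$ and $P_*$ be the laws of the latent state $Z$ under control and under a combination of perturbations. Let $Q_0$ and $Q_*$ be the corresponding laws of a representation $Y$. The *retained information* is

$$R=\mathrm{KL}(Q_*\|Q_0).$$

By Stein's lemma, $R$ is the best error exponent of a probe that distinguishes the two populations. The *suppressed information* is $\mathrm{KL}(P_*\|P_0)-R\ge0$. It vanishes for invertible representations.

### 2.2 Implications for Foundation Models

A representation built without knowledge of the perturbation must spread its capacity over all directions. The following Gaussian information-bottleneck calculation (cf. Chechik et al., 2005) quantifies this.

**Proposition 1 (Label-Free Bottlenecks).** *Let $P_0=\mathcal N(0,I_d)$ and $P_*=\mathcal N(\theta,I_d)$, where $\theta\sim\mathcal N(0,t^2I_d)$. Put $\bar K=dt^2/2$. Suppose the encoder does not depend on $\theta$, and $I(Z;Y)\le H$ when $Z$ is drawn from the mixture of the laws $P_*$. Then the expected suppressed information is at least*

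$$\tfrac d2\log\big(1+t^2e^{-2H/d}\big)\ \ge\ (1-t^2/2)\,\bar K\,e^{-2H/d}.$$

The proof is in App. G. Here one direction responds, and the other $d-1$ form an invariant background. For small $t$ and $H\ll d$, almost the whole signal is lost.

An encoder that knows $\theta$ can instead round the log-likelihood ratio to a multiple of $\Delta$. It then loses at most $\Delta$ nats and has entropy $O(\log(2+\|\theta\|/\Delta))$, whatever $d$ is.

## 3. A Framework for Prediction from Lossy Representations

### 3.1 A Latent Causal Generative Model

The latent state $Z$ follows a causal model on a finite directed acyclic graph, with variables in standard Borel spaces. There are $k$ perturbations. Perturbation $a$ replaces the mechanism $p_a(\cdot\mid\mathrm{pa})$ of one node by $q_a(\cdot\mid\mathrm{pa})\ll p_a(\cdot\mid\mathrm{pa})$. All remaining nodes are unrestricted. In particular, they may include a background of any dimension that confounds the perturbed nodes.

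Write $r_a=dq_a/dp_a$. When the targets are distinct, a condition $u\subseteq[k]$ has latent law

$$P_u=\Big(\prod_{a\in u}r_a\Big)P_0. \tag{1}$$

The representation is drawn from an arbitrary Markov kernel $W(\cdot\mid Z)$ shared by all conditions. This kernel includes the decoder, the measurement noise and any learned encoder. We write $Q_u$ for the law of $Y$, and use the index $*$ for $u=[k]$.

In the **Gaussian model**, $Z_1,\dots,Z_k$ are independent standard normal variables, and perturbation $a$ shifts $Z_a$ by $\varepsilon=\sqrt{2K/k}$. Thus $\mathrm{KL}(P_*\|P_0)=K$. This is a special case of the latent model of Jiang et al. (2026), in which one background coordinate can supply the randomness of $W$.

### 3.2 Prediction Objective

A predictor of *order* $j$ receives $(Q_u)_{|u|\le j}$ and returns a probability measure $\widehat Q$. Its error is

$$\mathrm{TV}(\widehat Q,Q_*)=\sup_A|\widehat Q(A)-Q_*(A)|.$$

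Two models with the same $k$ *agree up to order $j$* if these training laws coincide. Their graphs and latent spaces may differ.

## 4. The Price of Suppression

We use the following conditions, with $0<\delta\le1/4$.

- **(i) Distinct Mechanisms:** The $k$ perturbations target distinct nodes.
- **(ii) Information Budget:** There are numbers $K_a$ with $\sum_aK_a=K$ such that $\mathrm{KL}(q_a\|p_a)\le K_a$ for every value of the parents.
- **(iii) Weak Single Effects:** $K_a\le\delta$, and $\mathbb E_{p_a}|r_a-1|^m\le\delta K_a$ for every value of the parents and every integer $3\le m\le1/\delta$.
- **(iv) Bounded Suppression:** $R\ge K-\kappa$.

The chain rule gives $\mathrm{KL}(P_*\|P_0)\le K$, so (iv) limits the suppressed information to $\kappa$. App. D discusses these conditions.

Let $\mathcal E_\delta(j,K,\kappa)$ be the minimax error of order-$j$ predictors over the models satisfying (i)–(iv), maximized over $k$.

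**Theorem 1 (Scaling Law).** *Let $K\ge16$, and let $j$ be an integer with $1\le j\le K/16$. There is $\delta_0(K)>0$ for which the following hold.*

1. *Suppose two models satisfy (i)–(iii) with $\delta\le\delta_0(K)$ and agree up to order $j$. If at least one satisfies (iv), then*
$$\mathrm{TV}(Q_*,Q'_*)\le550\,\frac{\kappa K}{j^2}+4e^{-2K}.$$
2. *For every $k\ge K$ and $\kappa>0$, the Gaussian model has two representations that satisfy (iv) and agree up to order $j$, such that every prediction has error at least $\frac1{1600}\min\{1,\kappa K/j^2\}$ on one of them.*

*Consequently, for $\delta\le\delta_0(K)$ and $\kappa\ge e^{-K}$,*

$$\frac1{1600}\min\Big\{1,\frac{\kappa K}{j^2}\Big\}\ \le\ \mathcal E_\delta(j,K,\kappa)\ \le\ 551\min\Big\{1,\frac{\kappa K}{j^2}\Big\}.$$

*Proof.* See App. E. ∎

For the exact limit, define

$$F(s)=\frac2\pi\Big(\arcsin\sqrt s+\sqrt{s(1-s)}\Big).$$

This is the mass that the semicircle law on $[-1,1]$ gives to $[-\sqrt s,\sqrt s]$. It is an increasing bijection of $[0,1]$.

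**Theorem 2 (Semicircle Law).** *Fix $\alpha,s\in(0,1)$ and put $j=\lfloor\alpha K\rfloor$.*

1. *For each $0<\sigma<F^{-1}(\alpha)$ there are $c,\delta_1,K_1>0$, depending only on $\alpha$ and $\sigma$, with the following property. For every $K\ge K_1$ and every $k$, there are real weights $w_0,\dots,w_j$ such that*
$$\Big|Q_*(A)-\sum_{|u|\le j}w_{|u|}\,Q_u(A)\Big|\le e^{-cK} \tag{2}$$
*for every model satisfying (i)–(iii) with $\delta\le\delta_1$ and every event $A$ with $Q_0(A)\le e^{-(1-\sigma)K}$.*
2. *The minimax error satisfies*
$$\lim_{\delta\to0}\ \limsup_{K\to\infty}\ \Big|\mathcal E_\delta(j,K,sK)-\min\Big\{1,\frac{s}{F^{-1}(\alpha)}\Big\}\Big|=0.$$

*Proof.* See App. F. ∎

**Discussion.** The limiting error in Theorem 2 equals one until the order passes $F(s)K$. Since $F(s)\sim\frac4\pi\sqrt s$ as $s\to0$, the first information lost is the most expensive.

| Suppressed fraction $s$ | 0.01 | 0.05 | 0.10 | 0.25 | 0.50 | 0.90 |
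|---|---|---|---|---|---|---|
| Critical order $j/K$ | 0.127 | 0.282 | 0.396 | 0.609 | 0.818 | 0.986 |

**What Makes a Representation Good.** In the regime of Theorem 1, a representation supports a worst-case guarantee at order $j$ when $\kappa\ll j^2/K$. For single-perturbation training, this reads $\kappa\ll1/K$. Stronger combinations therefore tolerate less absolute loss. A representation can separate perturbed from control cells almost perfectly and still fall far short of this requirement.

**The Role of Identifiability.** The upper bounds hold for any model satisfying (i)–(iii) that fits the training laws, even if its graph is wrong. The lower bounds hold when the entire latent model is known. Knowing that model therefore changes neither the worst-case rate nor the limit in Theorem 2.

**A Certificate.** Part 1 of Theorem 1 needs (iv) for only one of the two models. Given (i)–(iii), it is enough to verify (iv) on the *fitted* model. This requires no data from the unseen combination.

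## 5. Double Perturbations and the Additive Baseline

Condition (iii) forces $k\ge K/\delta$. For $k=2$, a direct argument applies to perturbations that need not be weak. Put

$$\hat r_a=\frac{dQ_a}{dQ_0},\qquad \chi_a^2=\chi^2(P_a\|P_0),\qquad \Delta_a=\chi_a^2-\chi^2(Q_a\|Q_0).$$

For signed predictions, error means half the total variation norm of the difference.

**Proposition 2 (Double Perturbations).** *Assume (i), $k=2$ and $\chi_1^2,\chi_2^2<\infty$.*

1. *The product prediction $\hat r_1\hat r_2Q_0$ has error at most $\frac12\sqrt{\Delta_1\Delta_2}$. The additive baseline $Q_1+Q_2-Q_0$ has error at most $\frac12\sqrt{\chi_1^2\chi_2^2}$.*
2. *For any $\Delta_1,\Delta_2\le1$, no predictor has worst-case error below $\frac12\sqrt{\Delta_1\Delta_2}$. This remains true among models with $\Delta_a=\chi_a^2$.*

The proof is in App. G. The ratio of the two upper bounds is the geometric mean of the suppressed fractions $\Delta_a/\chi_a^2$. Under complete suppression with $\chi_a^2\le1$, the additive baseline is exactly minimax.

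## 6. Conclusion

For combinations of weak perturbations of distinct mechanisms, the worst-case value of a representation is set by the perturbation information it loses. In the range of Theorem 1, the error scales as $\kappa K/j^2$. In the proportional regime, the semicircle law gives its exact limit. These results make the perturbation suppression hypothesis quantitative, and show how higher-order experiments compensate for a lossy representation.

# Appendix

## A. Related Work

**Extrapolation with Invertible Decoders.** Xu et al. (2024) prove the product formula for separable perturbations under a diffeomorphic decoder. This corresponds to $\Delta_a=0$ in Proposition 2. Bravo-Hermsdorff et al. (2023) study related identities for observed variables. Zhang et al. (2023) treat polynomial decoders, and von Kügelgen et al. (2025) treat Gaussian shifts with diffeomorphic decoders. Yi et al. (2026) allow an embedding followed by a shared kernel that is injective on distributions. Our competing models may use unrelated kernels, and we quantify the error that remains when exact identification fails.

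**Failures of Prediction.** Gijsen et al. (2026) document spurious predicted interactions. Sevi and Laulainen (2026) derive lower bounds from interactions that vanish on the training support. Pang et al. (2026) show that a predictive objective can suppress responses. Our results give matching upper and lower bounds in terms of the information lost.

**Polynomial Methods.** The link between low-order data and polynomial approximation is classical (Linial and Nisan, 1990; Bogdanov et al., 2019), as are moment-matching lower bounds (Wu and Yang, 2020). Complex generating functions play a similar role in population recovery (Polyanskiy et al., 2017). Lemma 3 modifies the random-walk Chebyshev expansion presented by Sachdeva and Vishnoi (2014). Lemma 5 is a restricted-range inequality in the sense of Mhaskar and Saff (1985). The new step is to incorporate the constraint on retained information.

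## B. Limitations

Our results concern exact training distributions and give no sample-size bounds. Theorems 1 and 2 require weak individual effects. We do not estimate $\delta_0(K)$ in Theorem 1, although $\delta_1$ in Theorem 2 is independent of $K$. The lower bounds are worst-case statements, so a particular lossy representation may predict well for other reasons. We report no experiments.

## C. Lemmas

Throughout, $v_a=r_a-1$, $L=\log(dP_*/dP_0)$ and $\ell=\log(dQ_*/dQ_0)$. By Eq. (1), $e^{\ell(Y)}=\mathbb E_0[e^L\mid Y]$.

For $v\ge-1$ we have $|(1+v)\log(1+v)-v-v^2/2|\le|v|^3$. Under (iii), and conditionally on the parents, it follows that

$$\mathbb E_0v_a=0,\qquad \big|\mathbb E_0v_a^2-2\,\mathrm{KL}(q_a\|p_a)\big|\le2\delta K_a. \tag{3}$$

**Lemma 1 (Complex Doses).** *Fix $C\ge1$ and $\eta>0$. Assume (i)–(iii), with $\delta$ small enough in terms of $C$ and $\eta$ only. For $t=x+iy$ with $|t|\le C$, and for $1\le p\le C$,*

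$$\mathbb E_0\Big|\prod_a(1+tv_a)\Big|^p\le\exp\big(pK[(p-1)x^2+y^2+\eta]\big).$$

*Proof.* Let $m=\max\{3,\lceil C\rceil\}$. For complex $w$,

$$|1+w|^p\le1+p\operatorname{Re}w+\tfrac p2\big[(p-1)(\operatorname{Re}w)^2+(\operatorname{Im}w)^2\big]+O_C(|w|^3+|w|^m).$$

For $|w|\le1/2$ this is Taylor's theorem. For larger $|w|$, the last term dominates.

Put $w=tv_a$ and use (iii) and Eq. (3). The conditional expectation of $|1+tv_a|^p$ is at most $\exp(pK_a[(p-1)x^2+y^2+O_C(\delta)])$. Now integrate out the nodes in reverse topological order. ∎

Let $e_m$ be the $m$-th elementary symmetric polynomial in $v_1,\dots,v_k$. For bounded $f$,

$$\mathbb E_0[e_mf(Y)]=\sum_{|u|=m}\ \sum_{u'\subseteq u}(-1)^{m-|u'|}\int f\,dQ_{u'}. \tag{4}$$

The training laws therefore determine this expectation when $m\le j$.

**Lemma 2 (Observable Moments).** *Fix $K$. Consider a sequence of models satisfying (i)–(iii) with $\delta\to0$, and with equality in (ii) for all parent values. Under $P_0$, $L$ converges in law to $\mathcal N(-K,2K)$. There are also constants $c_{im}$, depending only on $K$, such that for each $i\ge0$,*

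$$\lim_{N\to\infty}\ \limsup_{\delta\to0}\ \mathbb E_0\Big|L^i\,\mathbf 1\{|L|\le N\}-\sum_{m\le i}c_{im}e_m\Big|=0.$$

*Proof.* Put $\pi_m=\sum_av_a^m$. In topological order, the $v_a$ are martingale differences. Their conditional variances sum to $2K+o(1)$, and $\sum_a\mathbb E_0|v_a|^m\to0$ for each $m\ge3$. The martingale central limit theorem (Hall and Heyde, 1980, Ch. 3) gives $\pi_1\Rightarrow\mathcal N(0,2K)$.

The same moment bounds give $\pi_2\to2K$ and $\pi_m\to0$ in probability for $m\ge3$. They also give $\max_a|v_a|\to0$ in probability. Hence $L=\pi_1-K+o_P(1)$.

By Newton's identities, $e_m=H_m(L)+o_P(1)$, where $H_m$ has degree exactly $m$ and depends only on $K$. Choose $c_{im}$ so that $x^i=\sum_mc_{im}H_m(x)$.

Lemma 1 with $p=2$ and $|t|=1$, together with Parseval's identity, bounds every $e_m$ in $L^2$. On $\{|L|\le N\}$, convergence in probability therefore implies convergence in $L^1$. The complement contributes $O(P_0(|L|>N)^{1/2})$. ∎

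Let $\psi(x)=xe^x-e^x+1\ge0$. This function measures suppression, because

$$\mathbb E_0\big[e^{\ell}\,\psi(L-\ell)\big]=\mathrm{KL}(P_*\|P_0)-R. \tag{5}$$

Here $\psi(-\infty)=1$, and the integrand is zero where $e^\ell=0$.

**Lemma 3 (A Polynomial Below the Exponential).** *For an integer $j$ with $1\le j\le B$, there is a polynomial $\Pi$ of degree at most $j$ such that $D(x)=e^x-\Pi(x)$ satisfies*

$$0\le D(x)\le\frac{55B}{j^2}\,\psi(x)\quad(x\ge-2B),\qquad |D(x)|\le6B\,e^{2j|x|/B}\quad(x<-2B).$$

*Proof.* **Step 1: Construction.** Put $z=1+x/B$, and let $T_n$ be the Chebyshev polynomials. Let $X$ be the absolute difference of two independent Poisson$(B/2)$ variables. Then $\mathbb EX^2=B$ and

$$\mathbb E\cosh(Xw)=e^{B(\cosh w-1)},\qquad\text{so}\qquad \mathbb E\,T_X(z)=e^x. \tag{6}$$

Put $m=j+1$. The normalized Fejér kernel is

$$G(z)=\sum_{|i|<m}\frac{m-|i|}{m^2}\,T_{|i|}(z),\qquad G(\cos\phi)=\Big(\frac{\sin(m\phi/2)}{m\sin(\phi/2)}\Big)^2.$$

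Its derivative at $1$ is $\gamma=(m^2-1)/6$, and $(G-1)/\gamma$ is a convex combination of the polynomials $(T_i-1)/i^2$ for $1\le i\le j$. Define

$$U_n=T_n\quad(n\le j),\qquad U_n=1+n^2(G-1)/\gamma\quad(n>j),\qquad \Pi(x)=\mathbb E\,U_X(z).$$

**Step 2: The range $-2B\le x\le0$.** Write $z=\cos\phi$ with $0\le\phi\le\pi$, and let $n>j$. We claim that $U_n\le T_n$.

If $\phi\le\pi/m$, then $(1-\cos i\phi)/i^2\ge(1-\cos n\phi)/n^2$ for $1\le i\le j$. Indeed, $|\sin w|/w$ decreases on $(0,\pi/2]$ and stays below $2/\pi$ afterwards. If $\phi\ge\pi/m$, then $G\le1/2$ and $n^2/\gamma\ge6$, so $U_n\le-2$. This proves the claim.

Since $G\ge0$, we also have $T_n-U_n\le n^2/\gamma$. Hence $0\le D\le6B/j^2$ on this range. This suffices for $x\le-1$, where $\psi\ge1/4$.

**Step 3: The range $x\ge-1$.** The number $T_n^{(i)}(1)/n^2=\prod_{l=1}^{i-1}\frac{n^2-l^2}{2l+1}$ is nondecreasing in the integer $n\ge1$. So $D$ has nonnegative Taylor coefficients and a double zero at $x=0$.

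For $x\ge0$ we have $U_n\ge1$. Differentiating Eq. (6) twice in $w$ gives

$$D(x)\le\mathbb E[T_X(z);X>j]\le e^x\min\Big\{1,\frac{B+(2B+1)x+x^2}{j^2}\Big\}\le\frac B{j^2}(1+4x)e^x.$$

The last step uses the second entry of the minimum for $x\le B$, and the first otherwise.

For $x\ge1$, the required bound follows from $\psi(x)\ge xe^{x-1}$. For $|x|\le1$, it follows from $|D(x)|\le x^2D(1)$, $\psi(x)\ge x^2/4$ and $20e<55$.

**Step 4: The range $x<-2B$.** Here $|T_i(z)|\le(2|x|/B)^j$ for $i\le j$. Since $\gamma\ge1/2$, we get $|\Pi(x)|\le5B(2|x|/B)^j$, which gives the second bound. ∎

In the next two lemmas, $\sigma\in(0,1)$ and $\beta=\sqrt{1-\sigma}$. Direct integration gives, for either sign,

$$\frac1\pi\int_0^\pi\Big[(1\pm\cos\phi)\,\mathbf 1_{|\cos\phi|\ge\beta}+\frac{1-\beta^2}{1-\cos\phi}\,\mathbf 1_{|\cos\phi|<\beta}\Big]d\phi=\frac2\pi\Big(\arccos\beta+\beta\sqrt{1-\beta^2}\Big)=F(\sigma). \tag{7}$$

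Let $\mathcal P_r[f]$ denote the Poisson integral, at the point $r$, of a function $f$ on the unit circle. Put

$$\Gamma(x)=(x-1)^2-(\beta-|x|)_+^2.$$

**Lemma 4 (An Analytic Disc).** *If $\alpha>F(\sigma)$, there are $r\in(0,1)$ and a function $\Theta$, holomorphic near the closed unit disc and real on the real axis, such that*

$$\Theta(0)=0,\qquad\Theta(r)=1,\qquad\alpha\log r+\mathcal P_r[\Gamma(\operatorname{Re}\Theta)]<0.$$

*Proof.* The function $x_0(\phi)=\cos\phi\,\mathbf 1_{|\cos\phi|\ge\beta}$ is even and has mean zero. Its Poisson extension is therefore the real part of a holomorphic function $\Theta_0$ that is real on $(-1,1)$ and vanishes at $0$. Since $x_0=\cos\phi$ near $\phi=0$, we have $\lambda_r:=1/\Theta_0(r)=1+O(1-r)$.

As $r\uparrow1$, the Poisson kernel divided by $1-r$ converges to $1/(1-\cos\phi)$ and is bounded by a constant multiple of it. Near $\phi=0$,

$$\Gamma(\lambda_rx_0)=\lambda_r^2(1-\cos\phi)^2+O\big((1-r)(1-\cos\phi)\big)+O\big((1-r)^2\big).$$

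Both error terms have Poisson integral $O((1-r)^2)$. Dominated convergence and Eq. (7) give

$$\frac{\mathcal P_r[\Gamma(\lambda_rx_0)]}{1-r}\ \longrightarrow\ \frac1\pi\int_0^\pi\frac{\Gamma(x_0(\phi))}{1-\cos\phi}\,d\phi=F(\sigma).$$

Fix $r$ with $\alpha\log r+\mathcal P_r[\Gamma(\lambda_rx_0)]<0$, and set $\Theta(w)=\Theta_0(\rho w)/\Theta_0(\rho r)$. As $\rho\uparrow1$, the real part of $\Theta$ on the circle converges boundedly almost everywhere to $\lambda_rx_0$. The strict inequality thus persists for some $\rho<1$. ∎

**Lemma 5 (Restricted Range).** *Let $0<\alpha<F(\sigma)$ and $V(\tau)=\max\{\tau^2,\beta^2\}$. There are $c_0>0$, a compact interval $I\subset(-1,1)$, and a disjoint compact interval $J\subset(\beta,\infty)$ centered at $1$ with $0<|J|\le1$, such that the following holds. For all small $\varepsilon>0$, all large $K$, and every $f$ in the span of $\{e^{m\varepsilon^2\tau}:m=0,\dots,\lfloor\alpha K\rfloor\}$,*

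$$\sup_{\tau\in J}|f(\tau)|e^{-K\tau^2}\le e^{-c_0K}\int_I|f|e^{-KV}d\tau.$$

*Proof.* The function $f$ is a polynomial of degree at most $\alpha K$ in $\xi=(e^{\varepsilon^2\tau}-1)/\varepsilon^2$. Let $0<c<\xi_0=\xi(\tau_0)$. The harmonic measure of the complement of $[-c,c]$ in the Riemann sphere, seen from $\xi_0$, is

$$\omega(d\xi)=\frac{\sqrt{\xi_0^2-c^2}}{\pi(\xi_0-\xi)\sqrt{c^2-\xi^2}}\,d\xi.$$

The Green function with pole at infinity equals $\operatorname{arccosh}(\xi_0/c)$ at $\xi_0$. By subharmonicity,

$$\log|f(\tau_0)|\le\alpha K\operatorname{arccosh}(\xi_0/c)+\int\log|f|\,d\omega.$$

The density of $\omega$ lies in $L^{3/2}$, locally uniformly in $\xi_0$. Jensen's and Hölder's inequalities therefore give

$$\int\log(|f|e^{-KV})\,d\omega\le3\log\int(|f|e^{-KV})^{1/3}d\omega\le\log\int_{-c}^c|f|e^{-KV}d\xi+O(1).$$

Hence $|f(\tau_0)|e^{-K\tau_0^2}\le e^{K\Psi+O(1)}\int_{-c}^c|f|e^{-KV}d\xi$, where

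$$\Psi=\alpha\operatorname{arccosh}(\xi_0/c)+\int V(\tau(\xi))\,\omega(d\xi)-\tau_0^2.$$

Evaluate $\Psi$ at $\tau_0=1$ and $\varepsilon=0$, where $\xi=\tau$. The function $(1-V(\xi))/(1-\xi)$ extends continuously to $[-1,1]$. Substituting $\xi=c\cos\phi$ and using Eq. (7), we obtain

$$\lim_{c\uparrow1}\frac{\Psi}{\sqrt{1-c^2}}=\alpha-F(\sigma)<0.$$

Fix $c<1$ with $\Psi<0$, and take $I=[-c',c']$ with $c<c'<1$. By continuity, $\Psi\le-2c_0$ for some $c_0>0$, all small $\varepsilon$, and all $\tau_0$ in a small interval $J$ around $1$. Changing variables from $\xi$ back to $\tau$ costs only a constant factor. ∎

## D. Justification of the Assumptions

Condition (i) is the usual modularity of interventions. Conditions (ii) and (iii) hold for sufficiently small changes to the mean and variance of a Gaussian noise term, whatever the graph and the structural functions. A change of an edge weight with an unbounded parent violates (ii). Proposition 2 covers such a change when its $\chi^2$ divergence is finite.

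**Overlapping Shifts.** Because $W$ is arbitrary, some overlapping perturbations are also covered. Let $Z\sim\mathcal N(\sum_{a\in u}\theta_a,I)$, with nonzero shifts satisfying $\theta_a^\top\theta_b\ge0$. Put $\varepsilon_a^2=\theta_a^\top\sum_b\theta_b$.

The matrix $\operatorname{diag}(\varepsilon_a^2)-(\theta_a^\top\theta_b)_{ab}$ is a graph Laplacian, so $\sum_a\theta_a\theta_a^\top/\varepsilon_a^2\preceq I$. We may therefore write $Z=\sum_a\theta_aZ'_a/\varepsilon_a+\text{noise}$. Here the $Z'_a$ are independent unit-variance Gaussians, and perturbation $a$ shifts only $Z'_a$, by $\varepsilon_a$. The budget is exactly $\|\sum_a\theta_a\|^2/2$, and (iii) holds when every $\varepsilon_a$ is small.

**Unequal Budgets.** Suppose the true and fitted models each satisfy (i)–(iv), with the same $\delta$ but different budgets. Both then satisfy (i)–(iii) with the larger budget, since the numbers $K_a$ can be raised up to $\delta$. Part 1 of Theorem 1 can be used with that budget.

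## E. Proof of Theorem 1

### E.1 Upper Bound

Suppose the first model satisfies (iv). Since $j$ takes finitely many values, it suffices to fix $K$ and $j$ and prove the following along every sequence of such pairs with $\delta\to0$:

$$\limsup\Big[\mathrm{TV}(Q_*,Q'_*)-\frac{550K(K-R)}{j^2}\Big]<4e^{-2K}. \tag{8}$$

**Step 1: Saturating the Budget.** In each model, append a standard normal coordinate to each target node, conditionally independent of it given the parents. Let perturbation $a$ shift this coordinate by $\sqrt{2(K_a-\mathrm{KL}(q_a\|p_a))}$. The other nodes and $W$ ignore it.

The laws $Q_u$ are unchanged, and (ii) now holds with equality. The new factor $\tilde r_a$ in the likelihood ratio satisfies $\mathbb E|\tilde r_a-1|^m=O_m(K_a^{m/2})$. So (iii) still holds, with a new parameter tending to zero. Thus Lemma 2 applies to both models, and $\mathrm{KL}(P_*\|P_0)=K$.

**Step 2: Truncation.** Since $Q_0=Q'_0$, we can define $A=\{\ell'<\ell,\ |\ell|\le4K\}$. We have $Q_*(\ell<-4K)\le e^{-4K}$. By Markov's and Jensen's inequalities and Lemma 1,

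$$Q_*(\ell>4K)\le e^{-4K}\,\mathbb E_0e^{2L}\le e^{-2K}+o(1).$$

Therefore

$$\mathrm{TV}(Q_*,Q'_*)\le Q_*(A)-Q'_*(A)+e^{-2K}+e^{-4K}+o(1). \tag{9}$$

**Step 3: Cancelling the Polynomial Part.** Apply Lemma 3 with $B=10K$. The function

$$\Phi(x,y)=\mathbf 1_A(y)\,e^{\ell(y)}\,\Pi(x-\ell(y))$$

is a polynomial of degree at most $j$ in $x$, with coefficients bounded in terms of $K$. Below, $o(1)$ refers to $\delta\to0$ followed by $N\to\infty$. Eq. (4) and Lemma 2 give

$$\mathbb E_0[\Phi(L,Y);|L|\le N]=\mathbb E'_0[\Phi(L',Y);|L'|\le N]+o(1).$$

Since $e^L$ is bounded in $L^2$, we also have $Q_*(A)=\mathbb E_0[\mathbf 1_Ae^L;|L|\le N]+o(1)$. The same holds for the second model. Subtracting,

$$Q_*(A)-Q'_*(A)=\mathbb E_0[\mathbf 1_Ae^\ell D(L-\ell);|L|\le N]-\mathbb E'_0[\mathbf 1_Ae^\ell D(L'-\ell);|L'|\le N]+o(1).$$

**Step 4: Bounding the Remainder.** First consider the part where the argument of $D$ is at least $-2B$. There the second expectation is nonnegative. By Lemma 3 and Eq. (5), the first is at most $550K(K-R)/j^2$.

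On the remaining part of the first expectation, $L<-16K$. Since $2j/B\le1/80$,

$$e^\ell|D(L-\ell)|\le60K\,e^{4K}e^{(|L|+4K)/80}\le60K\,e^{-11K}e^{-L}.$$

Lemma 2 gives $\mathbb E_0[e^{-L};|L|\le N]\le e^{2K}+o(1)$. This part therefore contributes at most $60Ke^{-9K}+o(1)\le e^{-2K}+o(1)$. The same bound holds for the second expectation. Together with Eq. (9), this proves Eq. (8).

A predictor that returns the combination law of any model in the class fitting the training laws achieves this bound. If $\kappa\ge e^{-K}$, then $4e^{-2K}\le\kappa K/j^2$, which gives the constant $551$.

### E.2 Lower Bound

In the Gaussian model, $L=\varepsilon\sum_aZ_a-K$. Under a condition of size $m$, its density is

$$f_m(x)\propto e^{mx/k}f_0(x),$$

where $f_0$ is the $\mathcal N(-K,2K)$ density. In particular, $f_k$ is the $\mathcal N(K,2K)$ density.

**Step 1: Matching Moments.** Put $b=\max\{1,96j^2/K\}$, so that $b\le K/2$. Take the $j+1$ Chebyshev extremal points of the interval $[e^{-(b+K/2)/k},e^{-b/k}]$. Write them as $e^{x_i/k}$, with $-b=x_0>\dots>x_j\ge-K$.

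Let $\nu_i$ be the Lagrange weights for evaluation at $1$, and put $\nu=\sum_i\nu_i\delta_{x_i}$. Then

$$\int e^{mx/k}\,d\nu=1\qquad(m=0,\dots,j). \tag{10}$$

The weights alternate in sign, and $\nu_0\ge1$. So the total variation of $\nu$ is $\|\nu\|=T_j(1+2\rho)$, where, using $k\ge K$,

$$\rho=\frac{1-e^{-b/k}}{e^{-b/k}-e^{-(b+K/2)/k}}\le\frac{2eb}K\le\frac{6b}K.$$

Thus $\|\nu\|\le\cosh(2j\sqrt\rho)$. Since $\log\cosh w\le\min\{w,w^2/2\}$ for $w\ge0$,

$$\|\nu\|\le e^{b/2},\qquad\log\|\nu\|\le48j^2/K. \tag{11}$$

Write $\nu=\nu^+-\nu^-$. Let $\mu_+$ be $\nu^-$ plus a unit atom at $0$, and let $\mu_-=\nu^+$.

**Step 2: The Representations.** Let $J=[K-\sqrt K,K+\sqrt K]$ and $0<\lambda\le1/2$. Given $L=z$, consider each atom $x$ of $\mu_\pm$ for which $y=z-x\in J$. Output $(y,\pm)$ with probability

$$\lambda\,\mu_\pm(\{x\})\,f_0(y)/f_0(z).$$

With the remaining probability, output $(z,0)$. For $y\in J$ and $-K\le x\le0$, we have $f_0(y)/f_0(y+x)\le e^{x/2}$. By Eq. (11), the listed probabilities therefore sum to at most $2\lambda\le1$.

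The second representation exchanges the labels $+$ and $-$.

Under a condition of size $m$, the output $(y,\pm)$ of the first representation has density

$$\lambda\,\mathbf 1_J(y)\,f_m(y)\int e^{mx/k}\,d\mu_\pm.$$

By Eq. (10), the two representations agree up to order $j$. Under the full combination, their distance is

$$\lambda\,P_*(L\in J)\,\Big|1-\int e^x\,d\nu\Big|\ \ge\ \frac\lambda2\big(1-e^{-1/2}\big).$$

Every prediction therefore errs by at least $\lambda/11$ on one of them.

**Step 3: Their Suppression.** For a finite measure $\mu$, put

$$\operatorname{Ent}(\mu)=\int e^x\log\frac{e^x\|\mu\|}{\int e^{x'}\mu(dx')}\,d\mu=\inf_{c\in\mathbb R}\int e^c\,\psi(x-c)\,d\mu.$$

The output $(z,0)$ reveals $L$. By Eq. (5), the suppressed information is therefore

$$\lambda\,P_*(L\in J)\,\big[\operatorname{Ent}(\mu_+)+\operatorname{Ent}(\mu_-)\big].$$

On the support of $\mu_+$ we have $e^x\le1$. Also $1\le\int e^xd\mu_+\le2$ and $\|\mu_+\|\le\|\nu\|$. Hence $\operatorname{Ent}(\mu_+)\le2\log\|\nu\|$. Taking $c=-b$ and using $\nu_0\ge1$ gives

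$$\operatorname{Ent}(\mu_-)\le e^{-b}(\|\nu\|-1)\le\log\|\nu\|.$$

By Eq. (11), the suppression is at most $144\lambda j^2/K$. The choice $\lambda=\min\{1/2,\ \kappa K/(144j^2)\}$ proves Part 2.

For any $\delta$, the Gaussian model satisfies (iii) once $k$ is large. This gives the lower bound on $\mathcal E_\delta$. ∎

## F. Proof of Theorem 2

**Step 1: Bounding a Rare Event.** Let $\beta=\sqrt{1-\sigma}$ and $Q_0(A)\le e^{-\beta^2K}$. Define

$$g(t)=\mathbb E_0\Big[W(A\mid Z)\prod_a(1+tv_a)\Big]=\sum_ut^{|u|}(1-t)^{k-|u|}Q_u(A).$$

Then $g(1)=Q_*(A)$. Take $r$ and $\Theta$ from Lemma 4, and put

$$\gamma=-\alpha\log r-\mathcal P_r[\Gamma(\operatorname{Re}\Theta)]>0.$$

For $t=x+iy$, Hölder's inequality and Lemma 1 give

$$\big|g(t)e^{K(t-1)^2}\big|\le\exp\Big(K\big[(x-1)^2+(p-1)x^2-\beta^2(1-1/p)+\eta\big]\Big).$$

Choose $p=1$ if $|x|\ge\beta$, and $p=\min\{\beta/|x|,C\}$ otherwise. The square bracket is then at most $\Gamma(x)+2/C+\eta$. Choose $C\ge\max_{|w|\le1}|\Theta(w)|$ and $\eta$ with $2/C+\eta\le\gamma/2$. These choices determine $\delta_1$.

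**Step 2: The Linear Predictor.** Let $h$ be holomorphic in the disc and real on $(-1,1)$, with real part equal to the Poisson extension of $\Gamma(\operatorname{Re}\Theta)$. Set

$$H(w)=g(\Theta(w))\exp\big(K(\Theta(w)-1)^2-Kh(w)\big).$$

The maximum principle gives $|H|\le e^{\gamma K/2}$. Let $H_j$ be the Taylor polynomial of $H$ of degree $j$ at $0$. Since $Q_*(A)=e^{Kh(r)}H(r)$ and $j+1\ge\alpha K$, Cauchy's estimates give

$$\big|Q_*(A)-e^{Kh(r)}H_j(r)\big|\le\frac{e^{Kh(r)+\gamma K/2}\,r^{j+1}}{1-r}\le\frac{e^{-\gamma K/2}}{1-r}.$$

Because $\Theta(0)=0$, conditions with $|u|>j$ do not contribute to $H_j$. So $e^{Kh(r)}H_j(r)=\sum_{|u|\le j}w_{|u|}Q_u(A)$, with real weights that depend on neither the model nor $A$. This proves Part 1.

**Step 3: The Minimax Upper Bound.** Let two models in the class agree up to order $j$. The event $A=\{\ell'<\ell,\ \ell\ge(1-\sigma)K\}$ has $Q_0(A)\le e^{-(1-\sigma)K}$. Applying Eq. (2) to both models gives

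$$\mathrm{TV}(Q_*,Q'_*)\le Q_*\big(\ell<(1-\sigma)K\big)+2e^{-cK}.$$

Fix $\zeta\in(0,1)$. Apply Jensen's inequality and Lemma 1 with $t=1$, $p=1+\zeta$ and $\eta=\zeta^2$. For small $\delta$,

$$\mathbb E_*e^{\zeta\ell}\le\mathbb E_0e^{(1+\zeta)L}\le e^{\zeta K(1+\zeta)^2}.$$

A second use of Jensen's inequality gives $\mathbb E_*(\ell-K)_+\le3\zeta K+(\log2)/\zeta$. Since $\mathbb E_*\ell\ge(1-s)K$,

$$\sigma K\,Q_*\big(\ell<(1-\sigma)K\big)\le\mathbb E_*(K-\ell)_+\le(s+3\zeta)K+(\log2)/\zeta.$$

Predicting with any fitted model in the class thus gives $\limsup_K\mathcal E_\delta\le(s+3\zeta)/\sigma$ for small $\delta$. Now let $\zeta\downarrow0$ and $\sigma\uparrow F^{-1}(\alpha)$.

**Step 4: A Hidden Event.** For the lower bound, take $F^{-1}(\alpha)<\sigma<1$ and $\beta=\sqrt{1-\sigma}$. Use the Gaussian model, with $\varepsilon$ small enough for both (iii) and Lemma 5.

Under a condition of size $m$, the statistic $\tau=\sum_aZ_a/(k\varepsilon)$ has law $\mathcal N(m/k,1/(2K))$. Its density is proportional to $e^{m\varepsilon^2\tau}e^{-K\tau^2}$.

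By Lemma 5 and the Hahn–Banach theorem, there is a real function $b$ on $I$ with $|b|\le e^{-c_0K}$ such that

$$\int_Jfe^{-K\tau^2}d\tau+\int_Ibfe^{-KV}d\tau=0$$

for every $f$ in the span described there. Put $\varphi=\mathbf 1_J+\mathbf 1_I\,b\,e^{K(\tau^2-V)}$. For large $K$,

$$\mathbb E_u\varphi(\tau)=0\ \ (|u|\le j),\qquad|\varphi|\le e^{-c_0K}\ \text{ off }J,\qquad\mathbb E_0|\varphi(\tau)|\le e^{-\beta^2K}. \tag{12}$$

The last bound uses $V\ge\beta^2$ and $\min J>\beta$.

**Step 5: The Minimax Lower Bound.** Fix an integer $n\ge2$ and $0<\lambda<\min\{1,s/\sigma\}$. For each $i\in[n]$, define a representation as follows. With probability $1-\lambda$, it outputs $\tau$. With probability $\lambda$, it outputs a label from a separate alphabet $\{0,\dots,n\}$:

- Label $i$ has probability $\varphi^+(\tau)$.
- Each other label in $[n]$ has probability $\varphi^-(\tau)$.
- Label $0$ has the remaining probability.

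By Eq. (12), these are valid kernels for large $K$, and all $n$ representations agree up to order $j$.

Within the label branch of representation $i$, label $i$ has probability at least $P_*(\tau\in J)=1-o(1)$ under the combination. Under control, its probability is at most $e^{-\beta^2K}$. Data processing gives

$$R\ge(1-\lambda)K+\lambda\beta^2K-o(K)=(1-\lambda\sigma)K-o(K).$$

So (iv) holds with $\kappa=sK$ for large $K$.

Any prediction assigns probability at most $1/n$ to some label $i\in[n]$. Its error on representation $i$ is at least $\lambda-1/n-o(1)$. Let $n\to\infty$, $\lambda\uparrow\min\{1,s/\sigma\}$ and $\sigma\downarrow F^{-1}(\alpha)$. Together with Step 3, this proves Part 2. ∎

## G. Proofs of the Propositions

**Proposition 1.** Let $\bar P$ and $\bar Q$ be the averages of $P_*$ and $Q_*$ over $\theta$. Then

$$\mathbb E\,\mathrm{KL}(P_*\|P_0)=I(\theta;Z)+\mathrm{KL}(\bar P\|P_0),$$

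and the same identity holds for $Y$. By data processing, the expected suppression is at least $I(\theta;Z)-I(\theta;Y)=h(\theta\mid Y)-h(\theta\mid Z)$, where $h$ is differential entropy.

Put $\rho=t^2/(1+t^2)$. Then $\theta=\rho Z+N$, where $N\sim\mathcal N(0,\rho I_d)$ is independent of $(Z,Y)$. The conditional entropy power inequality (El Gamal and Kim, 2011, Ch. 2) gives

$$e^{2h(\theta\mid Y)/d}\ \ge\ \rho^2e^{2h(Z\mid Y)/d}+2\pi e\rho\ \ge\ 2\pi e\rho\,\big(1+t^2e^{-2H/d}\big).$$

Since $e^{2h(\theta\mid Z)/d}=2\pi e\rho$, the first bound follows. The second uses $\log(1+x)\ge x-x^2/2$. ∎

**Proposition 2.** By Eq. (1), $dQ_*/dQ_0=\mathbb E_0[r_1r_2\mid Y]$. The errors of the two predictions therefore have $Q_0$-densities

$$\mathbb E_0[(r_1-\hat r_1)(r_2-\hat r_2)\mid Y]\qquad\text{and}\qquad\mathbb E_0[(r_1-1)(r_2-1)\mid Y].$$

Since $\Delta_a=\mathbb E_0(r_a-\hat r_a)^2$, the Cauchy–Schwarz inequality proves Part 1.

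For Part 2, let $Z_1,Z_2$ be independent fair signs, with $r_a=1+\sqrt{\Delta_a}\,Z_a$. Compare the representations $Y=Z_1Z_2$ and $Y=-Z_1Z_2$. Both are fair signs under control and under each single perturbation, so $\Delta_a=\chi_a^2$. Under the double perturbation, their densities relative to a fair sign are $1\pm\sqrt{\Delta_1\Delta_2}\,y$. These laws are at distance $\sqrt{\Delta_1\Delta_2}$, so every prediction errs by at least half of this on one of them. ∎
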